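# ON SUPERPOSITIONS OF SUMS AND SUPREMA OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### 1. Introduction.

Let $\Omega$ be a non-empty open convex subset of $\mathbb R^n$, and let $\mathcal C(\Omega)$ be the cone of finite convex functions on $\Omega$, with the topology of uniform convergence on compact sets. Two operations on this cone have particularly simple subdifferential rules. The subdifferential of a sum, finite or continuous, is the sum of the subdifferentials. And by a theorem of M. Valadier [15],

$$\partial(\sup(f_1,f_2))(x)=\operatorname{conv}(\partial f_1(x)\cup\partial f_2(x))$$

whenever $f_1(x)=f_2(x)$. A. Brøndsted [4] found the form which the second rule takes for lower semi-continuous functions. He remarked that his results carry over to finite families, whereas infinite families present new difficulties. Formulas for arbitrary families have since been obtained, see [9] and [6].

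One may ask whether infinite families are needed at all. When $n=1$ they are not, since every convex function is then a limit of sums of suprema of two affine functions. For larger $n$, can every convex function be reached from the affine ones by finitely many rounds of the two operations, with sums of any length and limits allowed? If not, does it help to allow composite functions $h(f_1,\dots,f_m)$, where $h$ is an arbitrary non-decreasing convex function of $m<n$ variables? The latter question is the convex form of Hilbert's thirteenth problem. For continuous functions, A. N. Kolmogorov [11] proved that sums and functions of one variable suffice.

The two questions can be treated together. By the *dimension* of a non-empty family of functions we mean the dimension of its affine hull in the vector space of all functions. Given $d\ge1$, let $\mathcal D_0^d(\Omega)$ consist of the affine functions. Let $\mathcal D_{k+1}^d(\Omega)$ be the smallest closed convex cone in $\mathcal C(\Omega)$ which contains every finite-valued supremum of a family in $\mathcal D_k^d(\Omega)$ of dimension at most $d$. These cones increase with $k$ and $d$. We refer to $k$ as the *depth*.

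A family of two functions has dimension at most 1. If $h$ is a finite non-decreasing convex function on $\mathbb R^m$, with conjugate $h^*$, then

$$h(f_1,\dots,f_m)=\sup\Big\{\sum_j\lambda_jf_j-h^*(\lambda)\ \Big|\ \lambda\in\mathbb R^m_+,\ h^*(\lambda)<+\infty\Big\},$$

and this family has dimension at most $m+1$. The same holds without monotonicity in those arguments for which $f_j$ is affine. Thus $d=n$ admits the composition rules of disciplined convex programming [8] for all outer functions of fewer than $n$ variables. On the other hand, the affine functions form a space of dimension $n+1$, so $\mathcal D_1^{n+1}(\Omega)=\mathcal C(\Omega)$.

We shall prove that for every $n\ge2$ both questions have negative answers, and we shall find the order of the depth needed for approximation. To approximate all convex functions with Lipschitz constant 1 to within $\varepsilon$ on the unit ball, depth of order $\log(1/\varepsilon)$ is necessary when $d=n$, and sufficient already when $d=1$. The constants depend on $n$. So, apart from a constant factor in the depth, long sums and arbitrary convex outer functions of $n-1$ variables do no better in the worst case than suprema of two functions alone.

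G. C. Shephard [14] showed that sums are of no use for approximating an indecomposable polytope, and S. Johansen [10] showed that the extremal convex functions of two variables are dense. The closest earlier work concerns the depth of polytopes. Following J. L. Valerdi [16], a point has depth 0, and a polytope has depth at most $k+1$ if it is a Minkowski sum of sets $\operatorname{conv}(P_1\cup P_2)$ with $P_1,P_2$ of depth at most $k$. He proved that cyclic polytopes with $N$ vertices in dimension at least 4 have depth $\lceil\log_2N\rceil$. His argument uses the fact that their graphs are complete, and he left open whether the depth is bounded in dimension 3. In [1] it was shown to be unbounded in the weaker model where $P_2$ must be a point. In [2] approximation of simplices was studied; there the dimension has to grow with the depth. As a corollary of our theorem, the largest depth of a polytope in $\mathbb R^3$ with at most $N$ vertices is of order $\log N$.

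The proof measures the size of the subdifferentials along a Cantor set. On a small ball, a supremum of dimension at most $n$ resembles a cone or a cylinder, up to an error governed by the members of the family. Cones and cylinders cannot have large subdifferentials at too many well scattered points. This restriction passes from scale to scale, at the cost of a constant factor for each round of operations. An optimal transport potential violates it at every scale.

Elementary facts about convex functions are used freely; they may be found in [13]. The only other result needed is the theorem of Y. Brenier, which is stated where it is used.

### 2. Main result.

Let $n\ge2$ be fixed. We write $B(a,r)$ for the closed Euclidean ball with centre $a$ and radius $r$. If $B=B(a,r)$, then $sB$ means $B(a,sr)$. The unit ball $B(o,1)$ is denoted $U$, and $\|u\|=\max_U|u|$. We put $\kappa=4^{n+1}$. The letters $c$ and $C$ denote positive constants depending only on $n$, which may change from one occurrence to the next.

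For a continuous function $u$ on $B=B(a,r)$, let $\operatorname{mean}_Bu$ be its mean value, and put

$$w(u;B)=\frac{\operatorname{mean}_Bu-u(a)}{r}.$$

This is linear in $u$, vanishes for affine $u$, and satisfies

$$|w(u;B)|\le 2r^{-1}\max_B|u|. \tag{1}$$

It is the mean over $z\in U$ of the quotients $(u(a+rz)-u(a))/r$. Hence, for convex $u$, it is non-negative and non-decreasing in $r$. Its limit as $r\to0$ is then a constant multiple of the mean width of $\partial u(a)$.

LEMMA 1. *Let $f\in\mathcal C(\Omega)$ and $B=B(a,r)\subset\Omega$. Let $y_0\in\partial f(a)$, and put $\ell(x)=f(a)+\langle x-a,y_0\rangle$. Then:*

(a) *$0\le f-\ell\le4^nr\,w(f;B)$ on $\frac34B$.*

(b) *$|y-y_0|\le\kappa\,w(f;B)$ whenever $x\in\frac12B$ and $y\in\partial f(x)$.*

(c) *If $g\in\mathcal C(\Omega)$, $g\le f$, and $g(p)=f(p)$ for some $p\in\frac12B$, then $w(g;B)\le\kappa\,w(f;B)$.*

PROOF. The convex function $u=f-\ell$ is non-negative, and its mean over $B$ is $r\,w(f;B)$. For $x\in\frac34B$, Jensen's inequality gives

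$$u(x)\le\operatorname{mean}_{B(x,r/4)}u\le4^n\operatorname{mean}_Bu,$$

which is (a). For $x$ and $y$ as in (b) and any unit vector $e$, we have $u(x+\frac r4e)\ge\frac r4\langle e,y-y_0\rangle$. So (b) follows from (a).

To prove (c), take $y\in\partial g(p)$. Then $y\in\partial f(p)$, and by (b)

$$(g-\ell)(a)\ge u(p)+\langle a-p,y-y_0\rangle\ge-\tfrac12\kappa r\,w(f;B).$$

The mean of $g-\ell$ over $B$ is at most $r\,w(f;B)$. Hence $w(g;B)\le(1+\frac12\kappa)\,w(f;B)\le\kappa\,w(f;B)$. ∎

The next lemma provides the pattern from which the Cantor set is built.

LEMMA 2. *There exist an integer $M\ge2$, a number $\tau>0$ and pairwise disjoint balls $B_i=B(x_i,\tau)\subset\frac14U$, $i=1,\dots,M$, such that*

$$\sum_{i=1}^Mw(\varphi;B_i)\le\tfrac14M^{1-1/n}\,w(\varphi;U) \tag{2}$$

*whenever $\varphi$ is the supremum of a finite family of affine functions on $\mathbb R^n$ of dimension at most $n$.*

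PROOF. For large $M$ we put

$$\sigma=M^{-1/(n-1)}\le\tfrac1{16},\qquad b=\lceil\log M\rceil.$$

We first show that there are distinct points $x_1,\dots,x_M\in\frac18U$ such that

$$\text{no line has more than } b \text{ of the points within distance } \sigma. \tag{3}$$

Take a $\sigma$-net of the unit sphere with at most $C\sigma^{1-n}=CM$ points, and consider the at most $CM^2$ segments joining two net points. A line which passes within $\sigma$ of a point of $\frac18U$ cuts the sphere twice. Move the two intersections to nearest net points. This gives one of the segments, and every point of $\frac18U$ within $\sigma$ of the line is within $2\sigma$ of that segment.

Now choose the $x_i$ independently and uniformly in $\frac18U$; almost surely they are distinct. Each of them falls within $2\sigma$ of a given segment with probability at most $C\sigma^{n-1}=C/M$. So the probability that some segment has $b$ or more of the points within $2\sigma$ is at most

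$$CM^2\binom Mb\Big(\frac CM\Big)^b\le CM^2\,\frac{C^b}{b!}.$$

This tends to 0 as $M\to\infty$, and so (3) can be fulfilled. We then take $\tau\le\sigma^2$ so small that the balls $B_i=B(x_i,\tau)$ are disjoint.

Let $\varphi$ be as in the lemma, and put $w_0=w(\varphi;U)$. Subtracting an affine function, we may assume by Lemma 1(b) that $\varphi$ has Lipschitz constant $\kappa w_0$ on $\frac12U$. The members $\ell$ of the family lie in a hyperplane of the space of affine functions. That is, they satisfy one equation

$$\alpha\,\ell(o)+\langle e,\nabla\ell\rangle=\beta,\qquad(\alpha,e)\ne(0,o).$$

We shall attach to all but at most $b$ of the indices $i$ a segment $I_i$ of length $\frac1{16}$, starting at $x_i$, such that

$$w(\varphi;B_i)\le w(\varphi;B(x,\sigma))\quad\text{for all }x\in I_i. \tag{4}$$

Moreover, denoting by $Z_i$ the set of points within distance $\sigma$ of $I_i$, no point will belong to more than $b$ of the sets $Z_i$.

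Suppose that $\alpha=0$. Translation along $e$ then changes $\varphi$ only by a constant. Let every $I_i$ have direction $e$. Then (4) follows from the monotonicity of $w$ in the radius. If $z\in Z_i$, then $x_i$ is within $\sigma$ of the line $z+\mathbb Re$, and (3) gives the bound on the overlap.

Suppose that $\alpha\ne0$. All members of the family then have the same value at $p=e/\alpha$, so that

$$\varphi(p+s(x-p))-\varphi(p)=s\,(\varphi(x)-\varphi(p))\quad\text{for }s>0.$$

We omit the indices with $|x_i-p|<\sigma$; by (3) there are at most $b$ of them. For the others, let $I_i$ point directly away from $p$. A point $x\in I_i$ has the form $p+s(x_i-p)$ with $1\le s\le1+1/(16\sigma)\le1/\sigma$. Therefore

$$w(\varphi;B_i)=w(\varphi;B(x,s\tau))\le w(\varphi;B(x,\sigma)),$$

which is (4). If $|z-x|\le\sigma$, then $x_i$ is within $\sigma/s\le\sigma$ of the point $p+(z-p)/s$. This point lies on a line through $p$ and $z$, so (3) again gives the bound on the overlap.

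In both cases, put $v(z)=w(\varphi;B(z,4\sigma))$. For $z\in Z_i$, choose $x\in I_i$ with $|x-z|\le\sigma$. Lemma 1(a), applied to $B(z,4\sigma)$, shows that $w(\varphi;B(x,\sigma))\le\kappa v(z)$. Hence, by (4), $w(\varphi;B_i)\le\kappa v$ on $Z_i$. The sets $Z_i$ lie in $\frac14U$ and have volume at least $c\sigma^{n-1}$. Each omitted index contributes at most $\kappa w_0$, by the Lipschitz bound. Consequently

$$\sum_{i=1}^Mw(\varphi;B_i)\le b\kappa w_0+Cb\,\sigma^{1-n}\int_{\frac14U}v(z)\,dz. \tag{5}$$

To estimate the integral, write $\delta_h(z)=\varphi(z+h)-\varphi(z)$. Then $v(z)$ is $1/(8\sigma)$ times the mean over $|h|\le4\sigma$ of $\delta_h(z)-\delta_h(z-h)$. The integral of this difference over $\frac14U$ is the integral of $\delta_h$ over $\frac14U$ minus its integral over $\frac14U-h$. The symmetric difference of these two balls has volume at most $C|h|$, and on it $|\delta_h|\le\kappa w_0|h|$. So the integral in (5) is at most $C\sigma w_0$, and we get

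$$\sum_{i=1}^Mw(\varphi;B_i)\le Cb\,\sigma^{2-n}w_0=C\lceil\log M\rceil\,M^{1-1/(n-1)}\,w_0.$$

Since $1-1/(n-1)<1-1/n$, this implies (2) when $M$ is large enough. ∎

We fix $M$, $\tau$ and the $x_i$, and put $Q=M^{1-1/n}$. The *children* of a ball $B(a,r)$ are the $M$ balls $B(a+rx_i,r\tau)$. A change of variables shows that (2) holds for any ball and its children. Let $\mathcal B_0=\{U\}$, and let $\mathcal B_{l+1}$ consist of the children of the balls in $\mathcal B_l$. Thus $\mathcal B_l$ consists of $M^l$ disjoint balls of radius $\tau^l$. For a continuous function $u$ on $U$ we put

$$E_l(u)=\sum_{B\in\mathcal B_l}w(u;B).$$

LEMMA 3. *There is a constant $A\ge1$, depending only on $n$, such that if $U\subset\Omega$ and $g\in\mathcal D_k^n(\Omega)$, then*

$$E_l(g)\le A^k\,(Q/2)^l\,E_0(g)\quad\text{for all }l\ge0. \tag{6}$$

PROOF. We put

$$D=\tfrac14Q+2\cdot4^nM/\tau,\qquad A=4(n+1)\kappa D/Q,$$

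and use induction on $k$. For $k=0$ both sides of (6) vanish. Suppose that (6) holds for $k$.

The functionals $E_l$ are linear, and by (1) they are continuous under uniform convergence on $U$. So the functions satisfying (6) with $k+1$ in place of $k$ form a closed convex cone. It is therefore enough to consider $g=\sup_{t\in T}g_t$, where $(g_t)$ is a family in $\mathcal D_k^n(\Omega)$ of dimension at most $n$. By compactness, $g$ is a uniform limit on $U$ of suprema of finite subfamilies. Hence we may take $T$ finite.

We may also assume that every $g_t$ agrees with $g$ at some point of $\frac12U$. Indeed, deleting the other members leaves $g$ unchanged on $\frac12U$ and does not increase it elsewhere. So it leaves $E_l(g)$ unchanged for $l\ge1$, and does not increase $E_0(g)$. By Lemma 1(c) we now have

$$E_0(g_t)\le\kappa E_0(g)\quad\text{for all }t\in T. \tag{7}$$

Let $q\le n$ be the dimension of the family. Choose members $f_0,\dots,f_q$ which span a simplex of maximal volume in its affine hull. Barycentric coordinates being ratios of signed volumes, we have

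$$g_t=\sum_{j=0}^qa_j(t)f_j,\qquad\sum_{j=0}^qa_j(t)=1,\qquad|a_j(t)|\le1.$$

Consider a ball $B=B(a,r)\in\mathcal B_l$. Let $\ell_j$ be an affine minorant of $f_j$ with $\ell_j(a)=f_j(a)$, and put

$$\varphi=\sup_{t\in T}\sum_ja_j(t)\ell_j,\qquad u=\sum_j(f_j-\ell_j),\qquad W=\sum_jw(f_j;B).$$

The family defining $\varphi$ lies in the affine hull of $\ell_0,\dots,\ell_q$, so Lemma 2 applies to it. Furthermore $|g-\varphi|\le u$. Since $u(a)=0$ and $\operatorname{mean}_Bu=rW$, it follows that

$$w(\varphi;B)\le w(g;B)+W.$$

By Lemma 1(a) we have $u\le4^nrW$ on each child $B'$ of $B$. So (1) gives

$$w(g;B')\le w(\varphi;B')+2\cdot4^nW/\tau.$$

Summing over the children and using (2), we obtain

$$\sum_{B'}w(g;B')\le\tfrac14Q\,w(g;B)+DW.$$

We now sum over $B\in\mathcal B_l$. By the induction hypothesis and (7),

$$E_{l+1}(g)\le\tfrac14Q\,E_l(g)+D\sum_jE_l(f_j)\le\tfrac14Q\,E_l(g)+\tfrac14Q\,A^{k+1}(Q/2)^lE_0(g).$$

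Induction on $l$ yields $E_l(g)\le A^{k+1}(Q/2)^lE_0(g)$, which completes the proof. ∎

We are now ready for the theorem.

THEOREM. *Let $n\ge2$. There exist a number $\theta\in\,]0,1[$ and a convex function $f$ on $\mathbb R^n$ with Lipschitz constant 1 such that*

$$\|f-g\|\ge\theta^{k+1}$$

*for every open convex set $\Omega\supset U$, every $k\ge0$ and every $g\in\mathcal D_k^n(\Omega)$.*

*Conversely, every convex function on $\mathbb R^n$ with Lipschitz constant 1 is within $6\cdot2^{-k/n}$ on $U$ of a function in $\mathcal D_k^1(\mathbb R^n)$.*

PROOF. Let $\nu$ be the probability measure on the Cantor set $\bigcap_l\bigcup_{B\in\mathcal B_l}B$ which gives mass $M^{-l}$ to each ball in $\mathcal B_l$. Let $\mu$ be normalized Lebesgue measure on $U$. We use the following theorem of Y. Brenier [3], see also R. J. McCann [12]: if $\mu$ and $\nu$ are compactly supported probability measures on $\mathbb R^n$ and $\mu$ is absolutely continuous, then there is a convex function $\psi$ with values in $]-\infty,+\infty]$, differentiable $\mu$-almost everywhere, whose gradient carries $\mu$ to $\nu$.

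Let $Y$ be the set of $y\in U$ at which $\nabla\psi(y)$ exists and belongs to $U$. Then $\mu(Y)=1$. By the subgradient inequality $\psi$ is Lipschitz on $Y$, and hence bounded there. We define

$$f(x)=\sup_{y\in Y}\,(\langle x,y\rangle-\psi(y)). \tag{8}$$

This is a convex function with Lipschitz constant 1. If $y\in Y$ and $x=\nabla\psi(y)$, then the supremum is attained at $y$, whence $y\in\partial f(x)$.

Let $B\in\mathcal B_l$. The children of $B$ lie in $\frac12B$, so $\nu(\frac12B)=M^{-l}$. Therefore the subgradients of $f$ at points of $\frac12B$ include a set of $\mu$-measure $M^{-l}$. By Lemma 1(b) they lie in a ball of radius $\kappa\,w(f;B)$. Comparing volumes, we get $\kappa\,w(f;B)\ge M^{-l/n}$, and so

$$E_l(f)\ge\kappa^{-1}Q^l\quad\text{for all }l\ge0. \tag{9}$$

Let $g\in\mathcal D_k^n(\Omega)$ and $\varepsilon=\|f-g\|$. We may assume that $\varepsilon\le1$. Since $E_0(f)\le1$, it follows from (1) that $E_0(g)\le3$. Let $l$ be the least integer with $2^l\ge6\kappa A^k$. Then Lemma 3 gives $E_l(g)\le Q^l/(2\kappa)$. Together with (9) and (1) this yields

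$$\frac{Q^l}{2\kappa}\le E_l(f-g)\le2M^l\tau^{-l}\varepsilon,$$

that is,

$$\varepsilon\ge(4\kappa)^{-1}(\tau M^{-1/n})^l.$$

Since $l\le k\log_2A+\log_2(12\kappa)$, the right hand side is at least $\theta^{k+1}$ for a suitable $\theta$ depending only on $n$.

For the converse, put $\delta=3\cdot2^{-k/n}$, and take a $\delta$-net of $U$ with at most $2^k$ points. Choose a supporting affine function of the given function at each net point. Their supremum differs from the given function by at most $2\delta$ on $U$. It is obtained by $k$ rounds of suprema of two functions. ∎

In the corollaries we use the following fact, which is immediate by induction on $k$. If an affine map takes an open convex set $\Omega'$ into $\Omega$, then composition with it takes $\mathcal D_k^d(\Omega)$ into $\mathcal D_k^d(\Omega')$. The two sets may lie in spaces of different dimensions.

COROLLARY 1. *Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be non-empty, open and convex. Each $\mathcal D_k^n(\Omega)$ is nowhere dense in $\mathcal C(\Omega)$. Moreover, there is an infinitely differentiable convex function on $\Omega$ which belongs to no $\mathcal D_k^n(\Omega)$.*

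PROOF. We may assume that $U\subset\Omega$. For any $g\in\mathcal C(\Omega)$ and $\eta>0$, (9) gives $E_l(g+\eta f)\ge\eta\kappa^{-1}Q^l$. This contradicts (6) for large $l$. So the closed set $\mathcal D_k^n(\Omega)$ has a dense complement.

For the second statement, let $e$ be a unit vector, and consider

$$x\mapsto\sup\,(0,\ f(x)-f(o)+2\langle x,e\rangle+4).$$

This function differs from $f$ by an affine function on $U$, and it vanishes on $B(-10e,2)$. Mollifying it, changing variables and applying the theorem, we obtain the following. For any $j\ge1$ and any open ball $V_j\subset\Omega$, there are a closed ball $U_j\subset V_j$, an open ball $V_{j+1}\subset V_j$ and a smooth convex function $\varphi_j$ on $\mathbb R^n$ such that $\varphi_j$ vanishes on $V_{j+1}$ and has positive uniform distance $\delta_j$ on $U_j$ from $\mathcal D_j^n(\Omega)$.

Apply this recursively. Then $\varphi_i=0$ on $U_j$ for $i<j$. Choose $\eta_j>0$ decreasing so fast that $\sum_j\eta_j\varphi_j$ converges with all derivatives on compact sets, and that $\sum_{i>j}\eta_i|\varphi_i|<\eta_j\delta_j$ on $U_j$. The sum belongs to no $\mathcal D_j^n(\Omega)$. ∎

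COROLLARY 2. *Let $n\ge2$. There is a compact convex set $K\subset\mathbb R^{n+1}$ whose Hausdorff distance from $\partial g(z)$ is at least $\theta^{k+1}/\sqrt2$ for every open convex set $\Omega\subset\mathbb R^{n+1}$, every $g\in\mathcal D_k^n(\Omega)$ and every $z\in\Omega$.*

PROOF. Let $K$ be the closed convex hull of the bounded set $\{(y,-\psi(y))\mid y\in Y\}$. By (8), its support function has the value $f(x)$ at $(x,1)$. Let $\Omega'$ be the interior of $2U$. For small $t>0$ the function

$$x\mapsto t^{-1}\big(g(z+t(x,1))-g(z)\big)$$

belongs to $\mathcal D_k^n(\Omega')$. As $t\to0$ it converges, uniformly on compact sets, to the value at $(x,1)$ of the support function of $\partial g(z)$. So the limit belongs to $\mathcal D_k^n(\Omega')$. By the theorem, the two support functions differ by at least $\theta^{k+1}$ at some point $(x,1)$ with $x\in U$. Such a point has length at most $\sqrt2$. ∎

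COROLLARY 3. *There is an absolute constant $c>0$ such that, for every $N\ge2$, the largest depth of a polytope in $\mathbb R^3$ with at most $N$ vertices lies between $c\log N$ and $\lceil\log_2N\rceil$.*

PROOF. The upper bound, noted in [16], follows by halving the vertex set repeatedly. For the lower bound, take $K$ from Corollary 2 with $n=2$. Let $P$ be the convex hull of a $CN^{-1/3}$-net of $K$ with at most $N$ points. If $P$ has depth $k$, then its support function belongs to $\mathcal D_k^1(\mathbb R^3)$ and has subdifferential $P$ at $o$. Hence $\theta^{k+1}\le CN^{-1/3}$, so that $k\ge c\log N-C$. Since a segment has depth 1, the additive constant can be removed by decreasing $c$. ∎

### 3. Remarks.

Neither of the restrictions $n\ge2$ and $d\le n$ can be dropped, as we saw in section 1. Applying the theorem in $d$ variables, we also find that $\mathcal D_1^{d+1}(\mathbb R^n)$ is not contained in $\bigcup_k\mathcal D_k^d(\mathbb R^n)$ when $2\le d\le n$. Corollary 2 covers the $M$-combinations in the sense of [7], with non-negative coefficients, of up to $n$ compact convex sets in $\mathbb R^{n+1}$. Indeed, the support function of such a combination is a supremum of dimension at most $n$.

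The obstruction can be stated without any constants. *If $U\subset\Omega$ and $g$ belongs to some $\mathcal D_k^n(\Omega)$, then there is a Borel set $S$ with $\nu(S)=1$ such that $\bigcup_{x\in S}\partial g(x)$ has Lebesgue measure zero.* For the function $f$, in contrast, this union contains almost all of $U$ whenever $\nu(S)=1$.

To prove the statement, call a ball $B\in\mathcal B_l$ good if $w(g;B)\le(3/4)^lM^{-l/n}$. By (6), the other balls of $\mathcal B_l$ have total $\nu$-measure at most $A^kE_0(g)(2/3)^l$. Let $S_m$ be the set of points of the Cantor set which lie in good balls for all $l\ge m$, and let $S=\bigcup_mS_m$. Then $\nu(S)=1$ by the Borel–Cantelli lemma. For each $l\ge m$, Lemma 1(b) shows that the subgradients at points of $S_m$ are covered by $M^l$ balls of radius $\kappa(3/4)^lM^{-l/n}$. The total volume of these balls tends to 0.

It is essential that only non-negative multiples of non-affine functions are added. If differences are allowed, then two rounds of sums and suprema of two functions produce every continuous piecewise affine function, see [5]. Our results do not cover conjugation, infimal convolution or minimization over additional variables. Finally, the theorem determines the necessary depth only up to a constant factor, and we have not determined the best value of $\theta$.
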